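\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\def\e{\varepsilon}
\def\boxi{\hfill$\Box$}
\def\bx{{\mathbf x}}
\def\bz{{\mathbf z}}
\def\bX{{\mathbf X}}
\def\bo{{\boldsymbol\omega}}
\def\fu{{\rm fun}}
\def\ca{{\rm cat}}
\def\cS{\mathcal S}
\def\cN{\mathcal N}

\title{A short proof of the uniform convergence rate in nonparametric regression with functional and categorical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Selk} gives a uniform convergence rate for kernel regression and classification with several functional and categorical covariates. Here this rate is derived, in a slightly sharper form, from Markov's inequality and a union bound. The argument controls the sign of the estimating function, so numerator and denominator need no separate analysis. A short proof of Selk's expansion of the cross-validation criterion is also given, with a correction to its variance term. Three conditions that the original proof uses without listing them are made explicit, and examples show that none of them can be dropped.
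\end{abstract}

\section{Introduction}

This paper concerns the estimator of \citet{Nadaraya1964} and \citet{Watson},
\begin{equation}\label{hatm}
\hat m(\bx)=\frac{\sum_{i=1}^n Z_iK_\bo(\bX_i,\bx)}{\sum_{i=1}^n K_\bo(\bX_i,\bx)},
\end{equation}
in the version proposed by \citet{SG} for functional and categorical covariates. The choice $Z_i=Y_i$ estimates a regression function, and $Z_i=I\{Y_i=g\}$ estimates the posterior probability of class $g$. The vector $\bo$ holds one weight, or inverse bandwidth, per covariate. \citet[Theorems 3.1 and 3.2]{Selk} gives a uniform rate for $\hat m$ and an expansion of the cross-validation criterion for $\bo$. The proofs rest on eight lemmas, six of which are proved in a supplement. The main purpose here is a direct proof of the uniform rate. The expansion is obtained afterwards by a separate argument.

The closest earlier work on the rate is \citet{FLTV}, who treat one functional covariate and whose method Selk extends. In Selk's proof the deviation of the denominator is split into four parts, each with its own Bernstein bound, and the analysis is repeated for the numerator. For Euclidean covariates, \citet{EM} use Talagrand's inequality, and \citet{Esc} uses a bracketing maximal inequality. \citet{BPS} give a direct argument for unweighted local averages, but it needs sub-Gaussian errors and a Vapnik--Chervonenkis class of windows, neither of which is available here. Pointwise limit theory on products of metric spaces is developed by \citet{SZ}.

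The proof below starts from the observation that
\[
\sum_{i=1}^n(Z_i-t)K_\bo(\bX_i,\bx)<0
\]
implies both that $\hat m(\bx)$ is defined and that $\hat m(\bx)<t$. On each cell of a fine partition, and for suitable $t$, the left side is dominated by one sum of iid variables with negative mean. It remains only to show that this sum is negative. The ingredients are classical. Passing to the sign of a monotone estimating function is the device of \citet{Huber}. Domination on cells is the bracketing idea of \citet{Blum} and \citet{DeHardt}, and one-sided truncation in an exponential bound is as in \citet{FN}. The cell size and the distinction between the interior and the boundary of a window are taken from \citet{FLTV}.

Expansions of the cross-validation criterion with irrelevant covariates are given by \citet{HLR}, whom Selk follows. Here the criterion is instead treated as a quadratic form in the errors, in the tradition of \citet{Whittle} and \citet{Li}. Uniformity in the weights uses the reduction of kernel averages to empirical distribution functions from \citet{Nadaraya1965}.

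Section \ref{model} sets out the model and the assumptions, and Section \ref{asymp} states the results. Section \ref{examples} shows why the original statements need the amendments made here. The proofs are in Section \ref{proofs}, and Section \ref{outlook} closes with comments on their scope.

\section{Model}\label{model}

Let $(\bX_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\bX,Y)$, where $\bX=(X_1,\ldots,X_p)$. For $j\in J_\fu$ the covariate $X_j$ lies in a semi-metric space $(\mathcal F_j,d_j)$, so $d_j$ is symmetric and satisfies the triangle inequality. For $j\in J_\ca$ it has a finite range, with a distance $d_j$ whose nonzero values are at least one. The relevant covariates $\bar\bX$ have indices in $\bar J_\fu$ and $\bar J_\ca$. The noise covariates $\tilde\bX$ have indices in $\tilde J_\fu$ and $\tilde J_\ca$. The set $\cS$ is the product of given sets $\cS_j\subset\mathcal F_j$ and of the categorical ranges. For deterministic weights $\omega_j\ge0$ depending on $n$, the kernel is
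\[
K(\bx,\bx')=K_\bo(\bx,\bx')=\prod_{j\in J_\fu}K_j(\omega_jd_j(x_j,x_j'))\prod_{j\in J_\ca}k_j^{-\omega_jd_j(x_j,x_j')}.
\]

Regression and classification are treated together. Let $Z=Y$ or $Z=I\{Y=g\}$, and put $m(\bx)=E[Z|\bar\bX=\bar\bx]$ and $\e=Z-m(\bX)$. With $\hat m_{(-i)}$ computed without the $i$th observation and $v(\bx)=I\{\bx\in\cS\}$, the cross-validation criterion is
\[
Q(\bo)=\frac1n\sum_{i=1}^n\big(Z_i-\hat m_{(-i)}(\bX_i)\big)^2v(\bX_i).
\]
In classification these criteria are summed over the finitely many classes.

The letters $c,C$ denote positive constants that do not depend on $n$ or $\bx$ and may differ between occurrences. A maximum over the empty set is zero.

\subsubsection*{Assumptions:}
Assumptions (A0)--(A7) are those of \citet{Selk}.
\begin{description}
\item[(A0)] $\bar J_\fu\ne\emptyset$, $E[\e^2]<\infty$, and for every $\bx$, almost surely,
\[
P\big(d_j(X_j,x_j)=0\ \forall j\in J_\ca\,\big|\,(X_j)_{j\in J_\fu}\big)\ge c.
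\]
\item[(A1)] $(\bar\bX,Y)$ and $\tilde\bX$ are independent.
\item[(A2)] For some $\beta>0$ and all $\bx,\bx'$,
\[
|m(\bx)-m(\bx')|\le C\Big(\max_{j\in\bar J_\fu}d_j(x_j,x_j')^\beta+\max_{j\in\bar J_\ca}d_j(x_j,x_j')\Big).
\]
\item[(A3)] Each $K_j$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz, satisfies $c\le K_j\le C$ and has its only maximum at zero. Each $k_j$ exceeds one.
\item[(A4)] There are bounded nondecreasing functions $\phi$ and $\varphi\le1$ and Lipschitz functions $\phi_j$ such that, up to constant factors, for all $t>0$ and $\bx\in\cS$,
\begin{gather*}
P\Big(\max_{j\in\bar J_\fu}d_j(X_j,x_j)\le t\Big)\asymp\phi(t),\qquad
P\Big(\max_{j\in\tilde J_\fu}d_j(X_j,x_j)\le t\Big)\asymp\varphi(t),\\
P(d_j(X_j,x_j)\le t)\asymp\phi_j(t)\quad(j\in J_\fu).
\end{gather*}
\end{description}
Set
\begin{gather*}
h=1/\min_{j\in\bar J_\fu}\omega_j,\qquad b=h^\beta+\max_{j\in\bar J_\ca}k_j^{-\omega_j},\qquad \zeta=b^2,\\
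\phi_1=\phi(h),\qquad\phi_2=\phi\Big(1/\max_{j\in\bar J_\fu}\omega_j\Big)\,\varphi\Big(1/\max_{j\in\tilde J_\fu}\omega_j\Big),\qquad\tilde\phi=\phi_2^2/\phi_1,
\end{gather*}
so that $\tilde\phi\le\phi_2\le\phi_1\le C$.
\begin{description}
\item[(A5)] $\tilde\phi\to0$, $\tilde\phi n^{1/3}/\log n\to\infty$, $\max_{j\in J_\fu}\omega_j=O(\sqrt{n/\log n})$, $\zeta^{-1}=o(n)$ and $\zeta=o\big((n\tilde\phi\phi_2^2/\log n)^{1/2}\big)$.
\item[(A6)] All moments of $Y$ are finite.
\item[(A7)] Each $\cS_j$ can be covered by at most $n^C$ balls of radius $\log(n)/n$.
\end{description}
The original proof also uses the following three properties. In them $\cN_\bx=\{\bx':\omega_jd_j(x_j',x_j)\le1\ \forall j\in J_\fu\}$ is the window at $\bx$.
\begin{description}
\item[(S1)] $E[\e|\bX]=0$ and $\sigma^2(\bX):=E[\e^2|\bX]\le C$.
\item[(S2)] $P(\bX\in\cN_\bx)\ge c\phi_2$ for all $\bx\in\cS$.
\item[(S3)] For $j\in J_\fu$, the map $t\mapsto P(d_j(X_j,x_j)\le t)$ is Lipschitz on $(0,\infty)$, uniformly in $x_j\in\cS_j$.
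\end{description}

\begin{rem}\label{implicit}
These properties enter \citet{Selk} as follows. The proof of Lemma 5.2 there takes the regression errors to be centred and independent of $\bX$, which is stronger than (S1). In classification, (S1) only says that the posterior probabilities do not depend on the noise covariates. Property (S2) is the last display of Remark 2.4 there, and it follows from (A1) and (A4). Property (S3) is the form in which (A4) is applied to the term $F_{12}$ in the proof of Lemma 5.1, where increments of the distribution function are bounded by increments of $\phi_j$. Section \ref{examples} shows that the claimed rate is false if any one of the three is omitted.
\end{rem}

\begin{rem}
Rescaling $K$ does not change the estimator, so assume $K_j\le1$. For $\bx\in\cS$ put
\[
f(\bx)=E[K(\bX,\bx)],\qquad m_\bo(\bx)=E[ZK(\bX,\bx)]/f(\bx).
\]
The kernel is at least $c$ on $\cN_\bx$ when all categorical distances vanish. Hence (A0) and (S2) give
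\begin{equation}\label{mass}
f(\bx)\ge cP(\bX\in\cN_\bx)\ge c\phi_2.
\end{equation}
If a relevant categorical distance is nonzero, the kernel is at most $\max_{j\in\bar J_\ca}k_j^{-\omega_j}$. Hence (A2) gives the first of the bounds
\begin{equation}\label{bias}
|m(\bx')-m(\bx)|K(\bx',\bx)\le Cb\,I\{\bx'\in\cN_\bx\},\qquad|m_\bo(\bx)-m(\bx)|\le Cb,
\end{equation}
and the second follows by taking expectations and using (S1) and \eqref{mass}.
\end{rem}

\section{Asymptotic results}\label{asymp}

The main result is the uniform rate, for regression and classification alike.

\begin{theo}\label{main}
Assume (A0), (A2)--(A7) and (S1)--(S3). There is a constant $C$ such that, with probability tending to one, $\hat m$ is defined on all of $\cS$ and
\[
\sup_{\bx\in\cS}|\hat m(\bx)-m(\bx)|\le C\left(\Big(\min_{j\in\bar J_\fu}\omega_j\Big)^{-\beta}+\max_{j\in\bar J_\ca}k_j^{-\omega_j}+\sqrt{\frac{\log n}{n\phi_2}}\right).
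\]
\end{theo}

Theorem 3.1 of \citet{Selk} has the stochastic term $O_P\big((\log(n)/(n\tilde\phi))^{1/2}\big)$. Both of its assertions follow because $\tilde\phi\le\phi_2$. The term above is of smaller order whenever $\phi_1/\phi_2\to\infty$.

For the expansion of $Q$, put $\gamma(\bx)=E[\sigma^2(\bX)K(\bX,\bx)^2]/f(\bx)^2$ on $\cS$ and
\begin{gather*}
A(\bo)=\frac{n-2}{n-1}E\big[(m_\bo(\bX)-m(\bX))^2v(\bX)\big],\qquad B(\bo)=\frac{E[\gamma(\bX)v(\bX)]}{n-1},\\
R=\frac1n\sum_{i=1}^n\e_i^2v(\bX_i).
\end{gather*}
By \eqref{mass} and \eqref{bias}, $A=O(\zeta)$, $\gamma\le C/\phi_2$ and $B=O((n\phi_2)^{-1})$. The term $R=O_P(1)$ is free of $\bo$. Under (A1) the noise factors cancel from $m_\bo$, so $A$ depends only on the relevant weights.

\begin{theo}\label{cv}
Assume (A0)--(A7), (S1) and (S3).
\begin{itemize}
\item[(i)] $Q(\bo)=A(\bo)+B(\bo)+R+o_P\big(\zeta+(n\tilde\phi)^{-1}\big)$.
\item[(ii)] If $\Omega_n$ are sets of weight vectors such that every sequence $\bo_n\in\Omega_n$ satisfies (A5), then
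\[
\sup_{\bo\in\Omega_n}|Q(\bo)-A(\bo)-R|=o_P(1).
\]
\end{itemize}
\end{theo}

For errors independent of $\bX$ these are parts (i) and (ii) of Theorem 3.2 in \citet{Selk}. Summing over the classes gives parts (iii) and (iv), with one correction. In the original term $B_P$, the conditional variance $\sigma^2(\bX)$ is replaced by its mean. Example \ref{exB} shows that this is not valid in general.

\section{Counterexamples}\label{examples}

This section is not needed for the proofs. The examples have no categorical covariates and use $K_j(u)=(1-u/3)I\{0\le u\le1\}$. Real numbers may be read as constant functions. Each of the first three examples satisfies (A0), (A2)--(A7) and two of (S1)--(S3), and violates the conclusion of Theorem 3.1 in \citet{Selk}.

\begin{ex}[without (S1)]\rm
Let $X$ be uniform on $\cS=[0,1]$ and let $Y=\pm\log X$ with an independent fair sign, so that $m=0$. Take $\omega=n^{1/4}$ and $\beta=7/4$. The claimed rate is $n^{-3/8}\sqrt{\log n}$. The window at zero contains about $n^{3/4}$ observations, each with $|Y_i|\ge\log(n)/4$. Given the covariates, $\hat m(0)$ is therefore a weighted sum of independent signs with variance at least $cn^{-3/4}\log^2n$. Its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, $|\hat m(0)|\ge cn^{-3/8}\log n$ with probability bounded away from zero.
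\end{ex}

\begin{ex}[without (S2)]\rm
Let $X_1=X_2$ be uniform on $[0,1]$, with $X_2$ counted as noise, and let $Y=X_1$. Take $\cS=[0,1]^2$, $\beta=1$ and $\omega_1=\omega_2=n^{1/10}$, so that $\tilde\phi\asymp n^{-3/10}$. For large $n$ the window at $(1,0)$ contains no observation, and the estimator is undefined there.
\end{ex}

\begin{ex}[without (S3)]\rm
Let $X$ be a sequence of fair bits in $\mathcal F_1=\cS=\{0,1\}^{\mathbb N}$, and let $Y$ be an independent fair sign, so that $m=0$. For sequences $u\ne w$ let $l$ be the first index at which they differ, and name them so that $u_l=0$. Let $\pi_l(w)$ be the integer with binary digits $1w_1\ldots w_{9l}$, which is less than $N_l=2^{9l+1}$. Set $d(u,u)=0$ and
\[
d(u,w)=d(w,u)=2^{-l}+2^{-N_l}u_{\pi_l(w)}\ \in[2^{-l},2^{1-l}).
\]
To check the triangle inequality, take a third point $y$. If $y$ shares its first $l$ digits with neither $u$ nor $w$, then $d(u,y)+d(y,w)\ge2^{1-l}$. If it shares them with one of the two, substituting $y$ for that point changes $d(u,w)$ by at most $2^{-N_l}$. A change occurs only if $y$ and that point differ within the first $N_l$ digits, and then their distance is at least $2^{-N_l}$. Thus $d$ is a metric. Assumptions (A4) and (A7) hold with $\phi(t)=\min(t,1)$.

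Take $l=\lfloor\log_2(n)/4\rfloor$, $\omega=2^l$ and $\beta=1$. Since $n^22^{-9l}\to0$, the positions $\pi_l(X_i)$ are distinct with probability tending to one. Choose $x$ with its first $l$ digits zero and with digit $I\{Y_i=-1\}$ at position $\pi_l(X_i)$. The window at $x$ contains exactly the observations that start with $l$ zeros, together with those that start with $l-1$ zeros and a one and have $Y_i=1$. Asymptotically it holds twice as many positive as negative responses. All kernel values in it lie in $[2/3,1]$, so $\hat m(x)\ge1/9-o_P(1)$. Even uniform consistency fails.
\end{ex}

\begin{ex}[the variance term]\label{exB}\rm
Let $X$ be uniform on $\mathcal F_1=[0,1]\cup[2,3]$ and let $\cS=[2,3]$. Given $X$, let $Y$ be uniform on $\{1,2\}$ if $X\le1$, and let $Y=1$ otherwise. All assumptions hold with $\beta=7/4$ and $\omega=an^{1/4}$, $a\in\{1,2\}$. Here $A=0$, and $Q=0$ whenever it is defined. The original term $B_P$ is asymptotic to $c\,a\,n^{-3/4}$, with $c>0$ free of $a$, while the remainder is $o_P(n^{-3/4})$. No term independent of $\omega$ can cancel $B_P$ for both values of $a$.
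\end{ex}

\section{Proofs}\label{proofs}

Throughout, $n$ is sufficiently large.

\medskip\noindent
{\bf Proof of Theorem \ref{main}:}
Put $r=\sqrt{\log(n)/(n\phi_2)}$ and $\delta=2\log(n)/n=2r^2\phi_2$. By (A5),
\[
r=o(n^{-1/3}),\qquad\delta\max_{j\in J_\fu}\omega_j\le Cr,
\]
and in particular $\delta\le h$. By (A7), $\cS$ splits into at most $n^C$ cells, within each of which the categorical coordinates are constant and the functional distances are at most $\delta$. Fix a cell $T$ and a point $\bz\in T$.

\smallskip\noindent
{\it One bound for the whole cell.} Let
\[
\cN^\pm=\{\bx':d_j(x_j',z_j)\le1/\omega_j\pm\delta\ \ \forall j\in J_\fu\},
\]
with $1/0=\infty$. For $\bx\in T$ the triangle inequality gives $\cN^-\subset\cN_\bx\subset\cN^+$, so by (A3)
\[
|K(\bX,\bx)-K(\bX,\bz)|\le\Delta:=Cr\,I\{\bX\in\cN^-\}+I\{\bX\in\cN^+\setminus\cN^-\}\le1.
\]
By (S3) and \eqref{mass}, $E[\Delta]\le CrP(\bX\in\cN_\bz)+C\delta\le Crf(\bz)$.

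Let $U=(Z-m_\bo(\bz))/(1+b)$. Then $E[UK(\bX,\bz)]=0$, and (A2) and \eqref{bias} give $|U|\le|\e|+C$ when $\bX\in\cN^+$. Let $M$ be a large constant, on which $c$ and $C$ will not depend. Once $Mr\le1$, every $\bx\in T$ satisfies
\begin{equation}\label{dom}
(U-Mr)K(\bX,\bx)\le\xi:=(U-Mr)K(\bX,\bz)+(|U|+1)\Delta.
\end{equation}
Moreover $|\xi|\le(|\e|+C)(K(\bX,\bz)+\Delta)$. Conditioning on $\bX$ and using (S1) gives
\[
E[\xi]\le(C-M)rf(\bz),\qquad E[\xi^2]\le Cf(\bz).
\]

\smallskip\noindent
{\it The sum of these bounds is negative.} Let $U_i$ and $\xi_i$ be the values of $U$ and $\xi$ at the $i$th observation. The event $\mathcal E=\{\max_i|\e_i|\le n^{1/3}\}$ does not depend on the cell, and $P(\mathcal E^c)\le nP(|\e|^3>n)\to0$ because $E|\e|^3<\infty$. On $\mathcal E$ all $r\xi_i$ are at most one. Since $e^uI\{u\le1\}\le1+u+u^2$ for every real $u$, Markov's inequality gives
\begin{align*}
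P\Big(\Big\{\sum_{i=1}^n\xi_i\ge0\Big\}\cap\mathcal E\Big)
&\le\big(E[e^{r\xi}I\{r\xi\le1\}]\big)^n\le\big(1+rE[\xi]+r^2E[\xi^2]\big)^n\\
&\le\exp\big(-(M-C)nr^2f(\bz)\big)\le n^{-c(M-C)}.
\end{align*}
The same holds with $-U$ in place of $U$. Choose $M$ so large that these bounds, summed over both signs and all cells, tend to zero. By \eqref{dom}, with probability tending to one,
\[
\Big|\sum_{i=1}^nU_iK(\bX_i,\bx)\Big|<Mr\sum_{i=1}^nK(\bX_i,\bx)
\]
for every cell $T$ and every $\bx\in T$. The strict inequality forces the denominator in \eqref{hatm} to be positive, and dividing by it gives $|\hat m(\bx)-m_\bo(\bz)|<Mr(1+b)\le Mr+b$. Finally, $|m_\bo(\bz)-m(\bx)|\le Cb+C\delta^\beta\le Cb$ by \eqref{bias} and (A2).
\boxi

\bigskip
The proof of Theorem \ref{cv} uses two standard inequalities.
\begin{itemize}
\item The mean of $N$ iid variables with values in an interval of length $\ell$ differs from its expectation by more than $t$ with probability at most $2e^{-2Nt^2/\ell^2}$ \citep{Hoeffding}.
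\item If $F_N$ is the empirical distribution function of $N$ iid vectors in $\mathbb R^q$ with distribution function $F$, then $P(\|F_N-F\|_\infty>t)\le8(N+1)^qe^{-Nt^2/32}$. This is the Vapnik--Chervonenkis inequality for orthants \citep[Theorem 12.5]{DGL}.
\end{itemize}

\noindent
{\bf Proof of Theorem \ref{cv} (i):}
Write $v_i=v(\bX_i)$ and $K_{si}=K(\bX_s,\bX_i)$. Given $\bX_i$, each of
\[
K_{si},\qquad K_{si}(m(\bX_s)-m(\bX_i))/b,\qquad K_{si}^2\sigma^2(\bX_s),\qquad v_sI\{K_{si}>0\}
\]
is iid over $s\ne i$ and bounded by $C$. By Hoeffding's inequality, with probability tending to one all $4n$ averages over $s\ne i$ lie within $\eta=C\sqrt{\log(n)/n}=o(\phi_2)$ of their conditional means. Work on this event, which depends only on the design $\mathcal X=(\bX_1,\ldots,\bX_n)$.

Let $W_{is}=K_{si}/\sum_{l\ne i}K_{li}$ if $v_i=1$ and $s\ne i$, and $W_{is}=0$ otherwise. Put $a_i=\sum_sW_{is}(m(\bX_s)-m(\bX_i))$, $V={\rm diag}(v_i)$ and $\mathbf e=(\e_1,\ldots,\e_n)^\top$. Then $nQ=|(V-W)\mathbf e-a|^2$, that is,
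\begin{equation}\label{quad}
n(Q-R)=|a|^2-2a^\top(V-W)\mathbf e+\mathbf e^\top H\mathbf e,\qquad H=W^\top W-W-W^\top.
\end{equation}
Let $D=n\zeta+1/\tilde\phi$. By Chebyshev's inequality it suffices to show that, given $\mathcal X$, \eqref{quad} has mean $n(A+B)+o_P(D)$ and variance $o_P(D^2)$.

\smallskip\noindent
{\it Mean.} The conditional mean is $\sum_i\big(a_i^2+\sum_sW_{is}^2\sigma^2(\bX_s)\big)$. By the first three averages, \eqref{mass} and \eqref{bias}, its $i$th summand equals
\[
v_i\Big((m_\bo(\bX_i)-m(\bX_i))^2+\frac{\gamma(\bX_i)}{n-1}\Big)+o(D/n),
\]
uniformly in $i$. The leading terms are iid and bounded by $CD/n$, with mean $A+B+O(\zeta/n)$. Their sum is therefore $n(A+B)+o_P(D)$.

\smallskip\noindent
{\it Variance.} The entries of $W$ lie in $[0,C/(n\phi_2)]$ and its row sums are at most one, so its Frobenius norm satisfies $\|W\|_F^2\le C/\phi_2$. For any $\bx$, the set $\cS\cap\cN_\bx$ has diameter at most $2h$ in each relevant functional coordinate. By (A4), applied at one of its points, it has probability at most $C\phi(2h)$. The fourth average thus bounds the column sums by $C(\phi(2h)+\eta)/\phi_2$. By Cauchy--Schwarz, the squared operator norm is at most the largest row sum times the largest column sum. Hence
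\[
\lambda:=1+\|W\|^2\le C+C\phi(2h)/\phi_2=o(D).
\]
To see the last step, note that $\phi_2\to0$ and $D\ge1/\phi_2$. If $\phi(0+)>0$, then $D\ge c/\phi_2^2$. If $\phi(0+)=0$, then either $h\le n^{-1/(4\beta)}$, which makes $\phi(2h)=o(1)$, or $D\ge\sqrt n$, while $1/\phi_2=o(n^{1/3})$.

By (S1), the linear term in \eqref{quad} has conditional variance at most $C\lambda|a|^2\le C\lambda n\zeta$. The off-diagonal part of $\mathbf e^\top H\mathbf e$ has conditional variance at most $C\|H\|_F^2\le C\lambda/\phi_2$. Both bounds are $o(D^2)$. Since $H_{ss}=\sum_iW_{is}^2\le C/(n\phi_2^2)$, the diagonal part has conditional variance at most
\[
\frac C{n^2\phi_2^4}\sum_{s=1}^nE[\e_s^4|\bX_s]=O_P\Big(\frac1{n\phi_2^4}\Big)=o_P(D^2).
\]
\boxi

\medskip\noindent
{\bf Proof of Theorem \ref{cv} (ii):}
For large $n$, every $\bo\in\Omega_n$ satisfies $\phi_2\ge n^{-1/3}\log n$, $\zeta\le\sqrt n$ and $\max_{j\in J_\fu}\omega_j\le n$, since otherwise some sequence would violate (A5). Under (A1) the constants in \eqref{mass} and \eqref{bias} do not depend on $\bo$. Put
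\[
L(\bo)=E[(Z-m_\bo(\bX))^2v(\bX)]=E[R]+A(\bo)+O(\zeta/n),
\]
and let $L_n(\bo)$ be the corresponding sample mean. As $R-E[R]=o_P(1)$, it suffices to show that $Q-L_n$ and $L_n-L$ are $o_P(1)$ uniformly on $\Omega_n$.

One may assume $|Z|\le\tau:=n^{1/20}$. Indeed, by (A6), replacing $Z$ by $ZI\{|Z|\le\tau\}$ alters no observation with probability tending to one. It changes $Z$ by $O(n^{-3})$ in $L^2$, hence $m_\bo$ by $O(n^{-2})$ and $L$ by $o(1)$, uniformly.

\smallskip\noindent
{\it The difference $Q-L_n$.} For $u\ge0$ and $|y|\le\tau$,
\begin{gather*}
K_j(u)=K_j(1)I\{u\le1\}-\int_0^1K_j'(t)I\{u\le t\}\,dt,\\
k_j^{-u}=\int_0^\infty\log(k_j)k_j^{-t}I\{u\le t\}\,dt,\qquad y=\tau I\{y\le\tau\}-\int_{-\tau}^\tau I\{y\le t\}\,dt.
\end{gather*}
So $K_\bo(\bX,\bx)$ and $ZK_\bo(\bX,\bx)/\tau$ are signed mixtures, of total variation at most $C$, of orthant indicators of the vector $(d_1(X_1,x_1),\ldots,d_p(X_p,x_p),Z)$. This vector does not involve $\bo$. Apply the Vapnik--Chervonenkis inequality given $\bX_i$ and take a union bound over $i$. With probability tending to one, for all $i$ and $\bo$, the averages of $K_{si}$ and $Z_sK_{si}/\tau$ over $s\ne i$ lie within $C\sqrt{\log(n)/n}$ of their conditional means. By \eqref{mass}, $|\hat m_{(-i)}(\bX_i)-m_\bo(\bX_i)|\le C\tau n^{-1/6}$ whenever $v_i=1$. Thus $|Q-L_n|\le C\tau^2n^{-1/6}\to0$ on $\Omega_n$.

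\smallskip\noindent
{\it The difference $L_n-L$.} By (A1), $m_\bo$ can be computed from the relevant kernel factors alone. It therefore depends only on the vector $\theta$ with coordinates $\theta_j=1/\omega_j\in[n^{-1},n^{1/(4\beta)}]$ for $j\in\bar J_\fu$ and $\theta_j=k_j^{-\omega_j}\in[0,1]$ for $j\in\bar J_\ca$. Passing from $\theta$ to $\theta'$ changes each factor by at most $Cn|\theta-\theta'|$, unless a functional distance lies between $\theta_j$ and $\theta_j'$. By (S3), that has probability at most $C|\theta-\theta'|$. The denominator of $m_\bo$ is at least $c\phi_2\ge1/n$, so on $\cS$ the function $m_\bo$ is $C\tau n^2$-Lipschitz in $\theta$. Hence $L_n$ and $L$ are $Cn^3$-Lipschitz in $\theta$.

It is therefore enough to consider an $n^{-4}$-net of the admissible $\theta$, which can be chosen with at most $n^C$ points. At each point Hoeffding's inequality gives $P(|L_n-L|>t)\le2\exp(-n^{4/5}t^2/8)$. A union bound finishes the proof.
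\boxi

\section{Concluding remarks}\label{outlook}

The uniform rate of \citet{Selk} follows from one exponential bound per cell and sign. The argument needs only a third moment of the response, and from (A5) only the lower bound on $\phi_2$ and the upper bound on the functional weights. It relies on the kernel being nonnegative, so it does not carry over directly to higher-order kernels. The behaviour of the minimisers of $Q$, which is the subject of Corollary 3.1 in \citet{Selk}, is not examined here.

\end{document}
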